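# Telescoping Density Ratios for Minimum-Variance Off-Policy Evaluation in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation (OPE) estimates the value of one policy from data logged by another, and its main obstacle is variance. Taufiq et al. (2023) studied the case in which the density ratios of the action, of an action embedding and of the outcome are all known. They proved that their Marginal Ratio (MR) estimator is the best of the three corresponding weighting estimators. We determine the smallest variance of *any* unbiased estimator with this information, at every sample size, under a mild condition on null sets. We then introduce the Telescoping Ratio (TR) estimator, which is exactly unbiased and attains this variance asymptotically without smoothness assumptions. The optimal variance never exceeds that of MR or the doubly robust efficiency bound, and it can be smaller than both by an arbitrarily large factor. We also characterise the instances on which MR is optimal.

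## 1 Introduction

A contextual bandit policy observes a context $X$, chooses an action $A$ and receives an outcome $Y$. Trying a new policy on patients or customers can be expensive or harmful, so one would like to estimate its mean outcome from existing logs.

Inverse Probability Weighting (IPW) [1] and Doubly Robust (DR) estimation [2] reweight the logs by the ratio of the two policies, which can be very variable. The Marginalized Inverse Propensity Score (MIPS) estimator [3] uses the density ratio of an action embedding, and the MR estimator of Taufiq, Doucet, Cornish and Ton [4] uses that of the outcome. Their main theorem [4, Theorem 3.6] assumes that these ratios are known and that the embedding mediates the effect of the action. It states that the estimators are unbiased and that

$$
\mathrm{Var}[\hat\theta_{\rm MR}]\le \mathrm{Var}[\hat\theta_{\rm MIPS}]\le \mathrm{Var}[\hat\theta_{\rm IPW}]. \tag{1}
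$$

This suggests keeping the last ratio and discarding the others. We show that the discarded ratios can remove almost all of the remaining variance. Differences of consecutive ratios generate control variates which, together with those from the behaviour policy, account for all possible variance reduction.

Our contributions are the following.

- First, we extend (1) from three estimators to all unbiased estimators. Their smallest variance is $V^*/n$ at every sample size $n$, for an explicit $V^*$ (Theorem 3.3). Biased estimators cannot improve on it in the local minimax sense (Proposition 3.5).
- Second, we construct an exactly unbiased estimator with $n\mathrm{Var}[\hat\theta_{\rm TR}]\to V^*$. For bounded policy ratios, its variance is at most $1+6/\sqrt n$ times that of MR on every instance (Theorem 3.4).
- Third, we compute the exact gain over MR. It is positive unless the conditional mean of MR's summand does not depend on the action (Proposition 3.6).
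- Finally, we show that the gain is unbounded. In a Gaussian problem with noise variance $\sigma^2\le1$ and $k$ known marginal ratios, MR has variance at least $4/n$, doubly robust estimators have at least $\sigma^2/n$, and $V^*\le14\sigma^4/k$ (Section 5).

## 2 Background

### 2.1 Setup and Notation

A logged record is $O=(X,A,E_1,\dots,E_k)$, where $E_1,\dots,E_{k-1}$ are embeddings and $E_k=Y\in\mathbb R$ is the outcome. All spaces are standard Borel. Fix $0\le\ell<k$. Let $C_j=X$ for $j\le\ell$, and let $C_j$ be constant for $j>\ell$. Define the representations

$$
R_0=(X,A),\qquad R_j=(C_j,E_j)\quad(1\le j\le k).
$$

Thus the first $\ell$ embeddings keep the context, and $R_k$ can be identified with $Y$. The setting of (1) is $k=2$, $\ell=1$. The generalised MIPS setting of [4, Proposition D.4] is $k=3$, $\ell=0$. A bandit without embeddings has $k=1$.

We are given a behaviour policy $\pi^b$, a target policy with $\pi^*(\cdot\mid x)\ll\pi^b(\cdot\mid x)$, and functions $w_1,\dots,w_k$. Write

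$$
W_0=\rho=\frac{d\pi^*}{d\pi^b}(A\mid X),\qquad W_j=w_j(R_j),\qquad \Delta_j=W_{j-1}-W_j,\qquad G=W_kY .
$$

**Assumption 2.1 (Known ratios).** The law $P$ of $O$ satisfies:

1. $A\mid X\sim\pi^b(\cdot\mid X)$;
2. $R_0,\dots,R_k$ is a Markov chain;
3. $W_j=\mathbb E[\rho\mid R_j]$ for $1\le j\le k$;
4. $\mathbb E[(1+\rho^2)(1+Y^2)]<\infty$.

Condition 2 is vacuous for $k=1$, and for $k=2,\ell=1$ it is the no-direct-effect assumption of [3, 4]. Condition 3 says that $w_j$ is the target-to-behaviour density ratio of $R_j$.

Let $\mathcal P$ be the set of all such laws. From $n$ i.i.d. records we wish to estimate the policy value $\theta(P)=\mathbb E[\rho Y]=\mathbb E[G]$. An estimator may depend arbitrarily on the records and on $\pi^b,\pi^*,w_1,\dots,w_k$. We call it *unbiased* if it has mean $\theta(Q)$ and finite variance under every $Q\in\mathcal P$.

### 2.2 Existing off-policy evaluation methodologies

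**Weighting estimators.** IPW averages $W_0Y$, the generalised MIPS estimators average $W_jY$, and MR averages $G$. Their variances decrease with $j$ [4], so the best of them has variance $V_{\rm MR}/n$, where $V_{\rm MR}=\mathrm{Var}[G]$.

**Doubly robust estimators.** Let $\mu_j=\mathbb E[Y\mid R_j]$. DR has its smallest variance, $V_{\rm DR}/n$, when its outcome model is $\mu_0$:

$$
V_{\rm DR}=\mathrm{Var}\big[\mathbb E[\rho\mu_0\mid X]+\rho\,(Y-\mu_0)\big].
$$

This is the classical efficiency bound [5]. Applying the construction of Kallus and Uehara [6] to the chain gives a sequential version, with

$$
V_{\rm SDR}=\mathrm{Var}\Big[\mathbb E[\rho\mu_0\mid X]+\sum_{j=1}^kW_{j-1}(\mu_j-\mu_{j-1})\Big]. \tag{2}
$$

### 2.3 Limitation of existing methodologies

Inequality (1) only compares estimators that use a single ratio, and MR may have larger variance than DR [4, Section 3.1]. The doubly robust efficiency bounds concern models in which the marginal ratios are unknown, so they need not be lower bounds under Assumption 2.1. Neither line of work says how much variance is unavoidable when the ratios are known.

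## 3 Telescoping Ratio (TR) estimator

For bounded measurable functions $f=(f_0,\dots,f_k)$, define

$$
\xi_f=\sum_{j=1}^k\Delta_j\,f_j(R_j)-f_0(X,A)+\int f_0(X,a)\,\pi^b(da\mid X). \tag{3}
$$

**Lemma 3.1.** *For $P\in\mathcal P$ we have $\mathbb E[\Delta_j\mid R_j,\dots,R_k]=0$, and hence $\mathbb E[\xi_f]=0$. Conversely, for a Markov chain, the equations $\mathbb E[\Delta_j\mid R_j]=0$, $1\le j\le k$, imply condition 3 of Assumption 2.1.*

The sample mean of $G+\xi_f$ is therefore unbiased. Put

$$
V(f)=\mathrm{Var}_P[G+\xi_f],\qquad V^*=V^*(P)=\inf_fV(f). \tag{4}
$$

By truncation, the infimum is unchanged if we allow all $f$ for which $f_0(R_0)$ and each $\Delta_jf_j(R_j)$ lie in $L^2(P)$.

**Estimation of $f$.** Choose measurable feature maps $\varphi_0,\dots,\varphi_k$ into the unit balls of separable Hilbert spaces. We require the functions $\langle c,\varphi_j(\cdot)\rangle$ to be dense in $L^2(\nu)$ for every finite measure $\nu$. Such maps always exist: take $(2^{-l/2}\mathbf 1_{B_l})_{l\ge1}$, where $\{B_l\}$ is a countable algebra generating the Borel sets. Let

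$$
\Phi=\Big(\int\varphi_0(X,a)\,\pi^b(da\mid X)-\varphi_0(X,A),\ \Delta_1\varphi_1(R_1),\ \dots,\ \Delta_k\varphi_k(R_k)\Big).
$$

Each $\langle c,\Phi\rangle$ has the form (3), and we write $V(c)=\mathrm{Var}[G+\langle c,\Phi\rangle]$.

Set $\eta=1/(2+\sqrt n)$. If the known function $\rho$ is bounded by $B$, set $L=\sqrt{4+kB^2}$ and $M=\infty$. Otherwise set $L=n^{1/8}$ and $M=\sqrt{\log n}$. Let $\Pi_M$ be the projection onto the centred ball of radius $M$.

Write $G_i,\Phi_i$ for the values at record $i$, and let $\bar\Phi_i=\Phi_i\mathbf 1\{\|\Phi_i\|\le L\}$. Start from $c_1=c_2=0$ and $m_2=G_1$. For $i\ge2$, update

$$
r_i=G_i+\langle c_i,\bar\Phi_i\rangle-m_i,\qquad c_{i+1}=\Pi_M\big(c_i-\eta L^{-2}r_i\bar\Phi_i\big),\qquad m_{i+1}=m_i+\eta r_i .
$$

The TR estimator is

$$
\hat\theta_{\rm TR}=\frac1n\sum_{i=1}^n\big(G_i+\langle c_i,\Phi_i\rangle\big).
$$

### 3.1 Theoretical analysis

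We first show that no unbiased estimator, however nonlinear, improves on (4). When $P$ has infinite support, the lower bound uses the following condition. Proofs are in the appendices.

**Assumption 3.2 (Neutral values).** For each $1\le j\le k$ there is a value $e_j^\circ$ with $P(E_j=e_j^\circ)=0$ and $w_j(\cdot,e_j^\circ)=1$.

If $E_j$ ranges over an uncountable space or has an unused label, some value has probability zero. Setting $w_j=1$ there gives another version of the same ratio. Under $P$, this change does not affect a method that reads the $w_j$ only at the logged records, as all the estimators above do. The lower bound then applies to every such method that is unbiased whenever it is given correct ratios.

**Theorem 3.3 (Minimum variance).** *Let $P\in\mathcal P$ have finite support or satisfy Assumption 3.2. Then, for every $n\ge1$,*

$$
\inf_{T\ \mathrm{unbiased}}\mathrm{Var}_P[T]=\frac{V^*(P)}{n}.
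$$

**Intuition.** The analyst knows one forward conditional law, $\pi^b$, and $k$ backward conditional means, $\mathbb E[W_{j-1}\mid R_j]=W_j$. Each supplies one family of control variates in (3). The theorem says that nothing else can be exploited.

The best $f$ depends on $P$. The next result shows that learning it costs no bias and, to first order, no variance. It does not use Assumption 3.2.

**Theorem 3.4 (TR attains the minimum).** *Let $P\in\mathcal P$.*

*(a) The estimator $\hat\theta_{\rm TR}$ is unbiased for every $n$.*

*(b) If $\mathbb E[\rho^2\log(1+\rho)]<\infty$, then $n\mathrm{Var}[\hat\theta_{\rm TR}]\to V^*(P)$.*

*(c) If $\rho$ is bounded by $B$, then for every $n$ and $c$,*

$$
n\mathrm{Var}[\hat\theta_{\rm TR}]\le\Big(1+\frac2{\sqrt n}\Big)V(c)+\frac{3(4+kB^2)\|c\|^2+4V_{\rm MR}}{\sqrt n}.
$$

*In particular, $\mathrm{Var}[\hat\theta_{\rm TR}]\le(1+6/\sqrt n)\,\mathrm{Var}[\hat\theta_{\rm MR}]$.*

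In general, no estimator satisfying (a) and (b) can have the factor $1$ in the last inequality (Remark C.1).

To cover biased estimators, we define a law $P_\epsilon$ close to $P$. Draw $O\sim P$. With probability $\epsilon$, choose $j$ uniformly from $\{0,\dots,k-1\}$ and replace $E_{j+1},\dots,E_k$ by their neutral values. Let $\mathcal U_\epsilon$ be the set of $Q\in\mathcal P$ with $Q\ll P_\epsilon$ and $|dQ/dP_\epsilon-1|\le\epsilon$.

**Proposition 3.5 (Local minimax optimality).** *Let $P\in\mathcal P$ satisfy Assumption 3.2 and $\mathbb E[\rho^2\log(1+\rho)]<\infty$. With the infimum taken over all estimators,*

$$
\lim_{\epsilon\downarrow0}\ \liminf_{n\to\infty}\ \inf_T\ \sup_{Q\in\mathcal U_\epsilon}n\,\mathbb E_Q\big[(T-\theta(Q))^2\big]=V^*(P),
$$

*and TR attains this value.*

#### 3.1.1 Comparison with MR, MIPS and DR

**Proposition 3.6 (Exact gain over MR).** *For $P\in\mathcal P$,*

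$$
V_{\rm MR}-V^*=\sup_h\Big\{2\,\mathbb E[Gh]-\mathbb E[h^2]+\sum_{j=1}^k\mathbb E\Big[\frac{\mathbb E[\Delta_jh\mid R_j]^2}{\mathbb E[\Delta_j^2\mid R_j]}\Big]\Big\}, \tag{5}
$$

*where $h=h(X,A)$ ranges over square-integrable functions with $\mathbb E[h\mid X]=0$, and $0/0=0$. In particular,*

$$
V_{\rm MR}-V^*\ge\mathbb E\big[(\mathbb E[G\mid X,A]-\mathbb E[G\mid X])^2\big],
$$

*and $V^*=V_{\rm MR}$ if and only if the right-hand side is zero.*

**Intuition.** The terms $\Delta_jf_j(R_j)$ are uncorrelated with $G$, so on their own they cannot improve MR. A function $h(X,A)$ can cancel part of $G$, but it adds noise of its own. The terms $\Delta_jf_j(R_j)$ then remove part of that noise, and the sum in (5) measures how much.

**Proposition 3.7 (Comparison with DR).** *For $P\in\mathcal P$ we have $V^*\le V_{\rm SDR}\le V_{\rm DR}$.*

Under the conditions of Theorems 3.3 and 3.4(b), inequality (1) therefore extends to

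$$
\inf_{T\ \mathrm{unbiased}}n\mathrm{Var}[T]=V^*=\lim_{n\to\infty}n\mathrm{Var}[\hat\theta_{\rm TR}]\le\min\{V_{\rm MR},V_{\rm SDR},V_{\rm DR}\}.
$$

#### 3.1.2 Weight estimation error

Suppose that $\pi^b$ is known but each $W_j$, $j\ge1$, is replaced by $W_j+d_j(R_j)$, with fixed square-integrable errors $d_j$. Write $F_j=f_j(R_j)$ and $F_{k+1}=Y$, and assume these are square-integrable. Summation by parts shows that $G+\xi_f$ changes by $\sum_{j=1}^k d_j(R_j)(F_{j+1}-F_j)$. Its bias is thus

$$
\sum_{j=1}^k\mathbb E\big[d_j(R_j)\,(\mathbb E[F_{j+1}\mid R_j]-F_j)\big].
$$

The doubly robust choice $F_j=\mu_j$ makes this vanish for all errors. When the ratios are known that protection is unnecessary, and TR uses the freedom in $f$ to reduce variance.

### 3.2 Application to causal inference

Consider a trial with $A\in\{0,1\}$ and $\pi^b(1\mid x)=p\in(0,1)$, and let $\pi^*$ always treat. The average treatment effect is

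$$
\frac{\mathbb E[(\rho-1)Y]}{1-p}=\mathbb E\Big[\frac{(W_k-1)Y}{1-p}\Big].
$$

The proofs of Theorems 3.3–3.4 and Propositions 3.5–3.6 use only that $G$ is a fixed function of $Y$, square-integrable throughout $\mathcal P$. These results therefore hold for the treatment effect, with $G=(W_k-1)Y/(1-p)$.

## 4 Related Work

Conditioning importance weights on part of the data is studied in [7, 8], and for bandits in [3, 4]. Optimal constant baselines are studied in [9, 10]. The baseline-corrected summand $G-\beta(W_k-1)$ is the case $f_0=\beta\rho$, $f_1=\dots=f_k=\beta$ of (3), so its variance is at least $V^*$.

Doubly robust versions of MIPS appear in [11] and [4, Appendix D.2]. They also use the conditional law of the embedding. When that law is known, the embedding can be treated as the action. With an outcome model in $(x,e)$, these estimators then become DR, and Proposition 3.7 applies to the reduced problem.

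The telescoping form (3) comes from sequential doubly robust estimation [12, 6], where the $f_j$ estimate the regressions $\mu_j$. Describing an efficiency bound by a projection is also standard. The closest statistical precedent is the problem of known marginals, solved by Bickel, Ritov and Wellner [13] under a regularity condition on the joint law. As in that problem, our constraints condition on non-nested variables, which makes admissible perturbations hard to construct. We handle this by the erasure argument of Appendix B. To our knowledge, the minimum variance under Assumption 2.1 has not been determined before.

Lee and Ma [14] bound the error of DR by the regret of an online learner. We use the same principle, together with the gradient descent analysis of [15]. The regressions in (5) are a time-reversed form of hedging by sequential regression [16], which motivated our first example.

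## 5 Worked Examples

### 5.1 A Gaussian chain

There is no context. Let $\pi^b=\mathcal N(0,1)$, $\pi^*=\mathcal N(1,1)$ and $R_0=A$. Obtain $R_j$ from $R_{j-1}$ by adding independent $\mathcal N(0,\sigma^2/k)$ noise, and let $Y=R_k$. With $s_j=1+j\sigma^2/k$, the ratios are

$$
w_j(r)=\exp\big((r-\tfrac12)/s_j\big).
$$

All our assumptions hold, with $e_j^\circ=1/2$.

**Proposition 5.1.** *In this instance,*

$$
V_{\rm MR}\ge4,\qquad V_{\rm DR}\ge V_{\rm SDR}\ge\sigma^2,\qquad V^*\le\frac{7(1+\sigma^2)\,\sigma^4}{k}.
$$

Even for $k=1$ or $k=2$, the small-noise variance falls from order $\sigma^2$ to $O(\sigma^4)$. For fixed $\sigma$, the law of $(A,Y)$ does not depend on $k$, so MR and DR gain nothing from additional embeddings, while $V^*\to0$.

### 5.2 Three actions

The gain cannot always be recovered by combining existing estimators. Take $k=1$ and no context. Let $A$ be uniform on $\{-1,0,1\}$, and let $Y$ be uniform on the other two values. Let $\rho$ take the values $(1,0,2)$ at $(-1,0,1)$, so that $w_1$ takes the values $(1,\frac32,\frac12)$.

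**Proposition 5.2.** *Here $V^*=0$. There is $\kappa>0$ such that every fixed affine combination of IPW, DR with any outcome model, and MR with any constant baseline has variance at least $\kappa/n$.*

## 6 Discussion

With known ratios, the best unbiased variance is the value of the least-squares problem (4), and one pass over the data attains it asymptotically. MR is optimal only when the conditional mean of its summand does not depend on the action.

**Limitations.** Like (1), our theorems assume exact ratios. We do not claim to beat the doubly robust bounds when the ratios must be learned from the same data. With infinite support, the lower bound uses Assumption 3.2. Theorem 3.4(b) needs slightly more than two moments of $\rho$, and its speed of convergence depends on the features. We report no experiments.

**Future work.** The bias formula in Section 3.1.2 suggests penalising (4) when the ratios are only approximately known. The optimal risk in that regime remains to be determined.

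## Appendix A. Proofs of the variance comparisons

**Proof of Lemma 3.1.** The Markov property gives $\mathbb E[\rho\mid R_j,\dots,R_k]=\mathbb E[\rho\mid R_j]$ for every $j$. If $W_{j-1}=\mathbb E[\rho\mid R_{j-1}]$, the tower property then gives

$$
\mathbb E[W_{j-1}\mid R_j,\dots,R_k]=\mathbb E[\rho\mid R_j].
$$

This proves the first claim, and the converse by induction on $j$. The last two terms of (3) cancel in expectation because $A\mid X\sim\pi^b$. ∎

**Proof of Proposition 3.6.** Put $h=f_0-\mathbb E[f_0\mid X]$. By Lemma 3.1, the variables $\Delta_jf_j(R_j)$ are centred, mutually orthogonal and orthogonal to $G$. Hence

$$
V(f)=V_{\rm MR}-2\mathbb E[Gh]+\mathbb E[h^2]+\sum_{j=1}^k\mathbb E\big[f_j^2\,\mathbb E[\Delta_j^2\mid R_j]-2f_j\,\mathbb E[\Delta_jh\mid R_j]\big].
$$

The pointwise minimiser is $f_j=\mathbb E[\Delta_jh\mid R_j]/\mathbb E[\Delta_j^2\mid R_j]$. It is allowed in (4), since Cauchy–Schwarz gives $\mathbb E[\Delta_j^2f_j^2]\le\mathbb E[h^2]$. This proves (5).

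Taking $h=\mathbb E[G\mid X,A]-\mathbb E[G\mid X]$ gives the inequality. If this $h$ vanishes, then $G$ is orthogonal to every $\xi_f$, so $V(f)=V_{\rm MR}+\mathbb E[\xi_f^2]$ and $V^*=V_{\rm MR}$. ∎

**Proof of Proposition 3.7.** Take $f_0=\rho\mu_0$ and $f_j=\mu_j$ for $j\ge1$. By the Markov property, $\mu_j=\mathbb E[Y\mid R_0,\dots,R_j]$. For $i\le j$, Jensen's inequality gives

$$
\mathbb E[W_i^2\mu_j^2]\le\mathbb E[W_i^2Y^2]\le\mathbb E[\rho^2Y^2],
$$

so this $f$ is allowed in (4). Since $\mu_k=Y$, the variable $G+\xi_f$ is the one in (2). Thus $V^*\le V_{\rm SDR}$.

The terms of the sum in (2) are forward martingale differences. Using $W_{j-1}=\mathbb E[\rho\mid R_{j-1},\dots,R_k]$ and Jensen's inequality,

$$
V_{\rm SDR}-\mathrm{Var}\big[\mathbb E[\rho\mu_0\mid X]\big]=\sum_j\mathbb E[W_{j-1}^2(\mu_j-\mu_{j-1})^2]\le\sum_j\mathbb E[\rho^2(\mu_j-\mu_{j-1})^2].
$$

The last sum is $\mathbb E[\rho^2(Y-\mu_0)^2]=V_{\rm DR}-\mathrm{Var}[\mathbb E[\rho\mu_0\mid X]]$. ∎

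**Proof of Proposition 5.1.** We have $\theta=1$ and $\mathbb E[W_j^2]=e^{1/s_j}\in[1,e]$. Tilting by $W_k^2$ turns the law of $Y$ into $\mathcal N(2,s_k)$, so $V_{\rm MR}=(4+s_k)e^{1/s_k}-1\ge4$. Since $\mu_j=R_j$, we also have $V_{\rm SDR}=\sum_j\mathbb E[W_{j-1}^2]\sigma^2/k\ge\sigma^2$.

For the upper bound, define

$$
H_j=W_j\Big(1+s_k\frac{R_j-1}{s_j}\Big),\qquad Z_j=\frac{R_{j-1}-1}{s_{j-1}}-\frac{R_j-1}{s_j},\qquad v_j=\frac1{s_{j-1}}-\frac1{s_j}.
$$

Then $H_k=G$, $\mathbb E[H_0]=1$ and $W_{j-1}=W_je^{Z_j+v_j/2}$. The variable $Z_j\sim\mathcal N(-v_j,v_j)$ is uncorrelated with, and hence independent of, $(R_j,\dots,R_k)$.

Choose $f_0=H_0$ and $f_j=1+s_k+s_k(R_j-1)/s_j$ for $j\ge1$. Then

$$
\Delta_jf_j-(H_{j-1}-H_j)=s_k(\Delta_j-W_{j-1}Z_j),
$$

and summing over $j$ gives

$$
G+\xi_f=1+s_k\sum_{j=1}^kW_j\big[e^{Z_j+v_j/2}(1-Z_j)-1\big].
$$

Each bracket has mean zero, so the summands are orthogonal. Since $v_j\le1$, the second moment of the bracket is

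$$
e^{v_j}(1-v_j+v_j^2)-1=\int_0^{v_j}e^u(u+u^2)\,du\le\tfrac{5e}6v_j^2 .
$$

Finally, $v_j\le\sigma^2/k$ and $\sum_jv_j=\sigma^2/s_k$. Therefore $V^*\le\frac{5e^2}6s_k\sigma^4/k$, and $5e^2/6<7$. ∎

**Proof of Proposition 5.2.** For a given $f_1$, some $f_0$ achieves $V(f)=0$ exactly when $G+\Delta_1f_1(Y)$ is a function of $A$. Let $(a,b,c)$ be the values of $f_1$ at $(-1,0,1)$. Equating the two possible values for each action gives

$$
-b=1+c,\qquad -2-2a=1-c,\qquad -2+2a=b .
$$

The unique solution is $(-\frac12,-3,2)$, so $V^*=0$. This solution is not affine in $y$.

IPW and DR correspond to $f_1(y)=y$, and MR with a baseline corresponds to a constant $f_1$. Their affine combinations therefore have affine $f_1$. On this finite-dimensional space of pairs $(f_0,f_1)$, the nonnegative quadratic $V(f)$ attains its minimum, which must be positive. ∎

## Appendix B. Proof of the lower bound

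A *direction* at $Q\in\mathcal P$ is a bounded random variable $U$, defined jointly with $O\sim Q$, such that

$$
\mathbb E[U]=0,\qquad \mathbb E[U\mid X,A]=\mathbb E[U\mid X],\qquad \mathbb E[U\Delta_j\mid R_j]=0\quad(1\le j\le k). \tag{6}
$$

**Lemma B.1.** *Let $U$ be a direction at $Q$. For $t$ near zero there are laws $Q_t\in\mathcal P$ whose densities $q_t=dQ_t/dQ$ have uniformly bounded first and second $t$-derivatives, and which satisfy*

$$
q_0=1,\qquad \theta(Q_t)=\theta(Q)+t\,\mathbb E[UG],\qquad \mathbb E[\dot q_0^2]\le\mathbb E[U^2].
$$

*Consequently, every unbiased $T$ satisfies $\mathbb E[UG]^2\le n\mathrm{Var}_Q[T]\,\mathbb E[U^2]$.*

**Proof.** Let $a_j=\mathbb E[U\mid R_{j-1},R_j]$ and $b_j=\mathbb E[U\mid R_j]$. For $|t|\,\|U\|_\infty\le1/2$, put

$$
q_t=(1+tb_0)\prod_{j=1}^k\frac{1+ta_j}{1+tb_{j-1}} .
$$

Since $\mathbb E[b_0]=0$ and $\mathbb E[a_j\mid R_{j-1}]=b_{j-1}$, these factors define a new initial law and new transition kernels. Thus $Q_t$ is a Markov chain. By induction, its densities relative to $Q$ are $1+ta_j$ for the pair $(R_{j-1},R_j)$ and $1+tb_j$ for $R_j$.

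The behaviour policy is preserved because $b_0$ depends only on $X$. For bounded $g$,

$$
\mathbb E_{Q_t}[\Delta_jg(R_j)]=\mathbb E[(1+tU)\Delta_jg(R_j)]=0,
$$

so the ratios are preserved by Lemma 3.1. The moment condition holds because $q_t$ is bounded. Hence $Q_t\in\mathcal P$, and $\theta(Q_t)=\mathbb E[(1+tb_k)G]$ has the stated form.

The score is $\dot q_0=b_0+\sum_j(a_j-b_{j-1})$. Its terms are orthogonal by the Markov property, and each term $D$ satisfies $\mathbb E[UD]=\mathbb E[D^2]$. So $\mathbb E[\dot q_0^2]=\mathbb E[U\dot q_0]$, and Cauchy–Schwarz gives $\mathbb E[\dot q_0^2]\le\mathbb E[U^2]$.

The last claim follows as in [17]. Unbiasedness gives $t\,\mathbb E[UG]=\mathrm{Cov}_Q(T,\prod_iq_t(O_i))$, so

$$
t^2\,\mathbb E[UG]^2\le\mathrm{Var}_Q[T]\,\big(\mathbb E[q_t^2]^n-1\big).
$$

Substitute $\mathbb E[q_t^2]=1+t^2\mathbb E[\dot q_0^2]+O(|t|^3)$, divide by $t^2$ and let $t\to0$. ∎

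The optimal residual satisfies (6) but may be unbounded. The next lemma truncates a variable while preserving one conditional constraint.

**Lemma B.2.** *Let $s,\Gamma\in L^2$ satisfy $\mathbb E[\Gamma s\mid\mathcal G]=0$. There are bounded, $\sigma(s,\Gamma,\mathcal G)$-measurable variables $s_N$ with $s_N\to s$ in $L^2$ and $\mathbb E[\Gamma s_N\mid\mathcal G]=0$.*

**Proof.** Let $D_N=\Gamma s\mathbf 1\{|s|\le N\}$ and $p_N^\pm=\mathbb E[D_N^\pm\mid\mathcal G]$. Both $p_N^+$ and $p_N^-$ increase to the finite limit $p=\frac12\mathbb E[|\Gamma s|\mid\mathcal G]$.

Set $\gamma_N=\min(p_N^+,p_N^-)/p_N^\pm$ on $\{\pm D_N>0\}$, where the denominator is almost surely positive. Set $\gamma_N=1$ elsewhere. Then $s_N=\gamma_Ns\mathbf 1\{|s|\le N\}$ is bounded, and the positive and negative parts of $\Gamma s_N$ have equal conditional means.

On $\{p>0\}$ we have $\gamma_N\to1$. On $\{p=0\}$ we have $\Gamma s=0$ almost surely, so $\gamma_N=1$. Since $|s_N|\le|s|$, dominated convergence applies. ∎

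**Proof of Theorem 3.3.** The sample means of $G+\xi_f$ show that the infimum is at most $V^*/n$. For the converse, let $T$ be unbiased. We may assume $V^*>0$.

*Step 1: the residual.* Let $\phi$ be the projection of $G-\theta$ onto the orthogonal complement of $\{\xi_f\}$ in $L^2(P)$. It satisfies the equations (6), and

$$
\mathbb E[\phi^2]=\mathbb E[\phi G]=V^* .
$$

If $P$ has finite support, $\phi$ is a direction and Lemma B.1 completes the proof. From now on we use Assumption 3.2.

For bounded $g$,

$$
(W_j-1)g(C_j)=(\rho-1)g(C_j)-\sum_{i=1}^j\Delta_i\,g(C_j).
$$

Here $C_j$ is a function of $X$, and also of each $R_i$ with $i\le j$. Since $\mathbb E[\rho\mid X]=1$, the equations (6) make $\phi$ orthogonal to every term on the right. Therefore

$$
\mathbb E[\phi\,(W_j-1)\mid C_j]=0. \tag{7}
$$

*Step 2: a bounded approximation at each level.* Let $\phi_N=\phi\mathbf 1\{|\phi|\le N\}$ and

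$$
S_0=\phi_N-\mathbb E[\phi_N\mid X,A]+\mathbb E[\phi_N\mid X]-\mathbb E[\phi_N].
$$

Then $S_0$ satisfies the first two equations in (6). In particular, $\mathbb E[S_0(W_0-1)\mid C_0]=0$.

For $j\ge1$, apply Lemma B.2 to $(\phi,\Delta_j,\sigma(R_j))$ to obtain $s_N'$. By (7), it also applies to $(\mathbb E[\phi\mid R_j],W_j-1,\sigma(C_j))$, giving a function $s_N''$ of $R_j$. Put $S_j=s_N'-\mathbb E[s_N'\mid R_j]+s_N''$. Since $\mathbb E[\Delta_j\mid R_j]=0$ and $\mathbb E[S_j\mid R_j]=s_N''$,

$$
\mathbb E[S_j\Delta_j\mid R_j]=0,\qquad \mathbb E[S_j(W_j-1)\mid C_j]=0. \tag{8}
$$

All of $S_0,\dots,S_k$ are bounded and converge to $\phi$ in $L^2$ as $N\to\infty$.

Together, the identities in (8) give $\mathbb E[S_j(W_{j-1}-1)\mid C_j]=0$. We also have $\mathbb E[S_{j-1}(W_{j-1}-1)\mid C_{j-1}]=0$, and $C_j$ is a function of $C_{j-1}$. Hence

$$
\mathbb E[(S_{j-1}-S_j)(W_{j-1}-1)\mid C_j]=0\qquad(1\le j\le k). \tag{9}
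$$

*Step 3: erasure.* Fix $\epsilon\in(0,1)$. Let $J$ be independent of $O\sim P$, with probabilities $\lambda_k=1-\epsilon$ and $\lambda_j=\epsilon/k$ for $0\le j<k$. Obtain $O'\sim P_\epsilon$ by replacing $E_j$ with $e_j^\circ$ for all $j>J$. In Steps 3 and 4, primes denote quantities computed from $O'$.

We check that $P_\epsilon\in\mathcal P$. The policy and moment conditions are immediate. Since the neutral values are $P$-null, $R_j'$ almost surely determines whether $J\ge j$. Given $R_0',\dots,R_j'$, the next state is generated as follows.

- If $J<j$, it is $(C_{j+1},e_{j+1}^\circ)$.
- If $J\ge j$, it takes that value with probability $\Pr(J=j\mid J\ge j)$, and otherwise follows the transition kernel of $P$.

This rule depends only on $R_j'$, so the chain is Markov. Moreover, $\mathbb E[\rho\mid R_j']$ equals $W_j$ on $\{J\ge j\}$ and $\mathbb E[\rho\mid C_j]=1$ on $\{J<j\}$. In both cases it equals $w_j(R_j')$.

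*Step 4: a direction at $P_\epsilon$.* The erased records absorb the differences between the $S_j$. Set $S_{k+1}=0$ and

$$
U=(S_J-S_{J+1})/\lambda_J .
$$

This variable is bounded. For any integrable function $F$ of $O$,

$$
\mathbb E[UF\mathbf 1\{J=j\}]=\mathbb E[(S_j-S_{j+1})F],\qquad \mathbb E[UF\mathbf 1\{J\ge j\}]=\mathbb E[S_jF].
$$

The second identity with $j=0$ shows that $U$ inherits the first two equations of (6) from $S_0$.

For the third equation, note that $\Delta_j'$ equals $\Delta_j$ if $J\ge j$, equals $W_{j-1}-1$ if $J=j-1$, and is zero otherwise. For bounded $g$, (8) and (9) give

$$
\mathbb E[U\Delta_j'g(R_j')]=\mathbb E[S_j\Delta_jg(R_j)]+\mathbb E\big[(S_{j-1}-S_j)(W_{j-1}-1)\,g(C_j,e_j^\circ)\big]=0 .
$$

Thus $U$ is a direction at $P_\epsilon$. Let $G^\circ$ be the value of $G$ at $Y=e_k^\circ$. As $N\to\infty$ with $\epsilon$ fixed,

$$
\begin{aligned}
\mathbb E[UG']&=\mathbb E[S_kG]+G^\circ\,\mathbb E[S_0-S_k]\longrightarrow V^*,\\
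\mathbb E[U^2]&=\frac{\mathbb E[S_k^2]}{1-\epsilon}+\frac k\epsilon\sum_{j<k}\mathbb E[(S_j-S_{j+1})^2]\longrightarrow\frac{V^*}{1-\epsilon}.
\end{aligned} \tag{10}
$$

Lemma B.1 now yields $n\mathrm{Var}_{P_\epsilon}[T]\ge(1-\epsilon)V^*(P)$.

*Step 5: removing the erasure.* The law $P_\epsilon^{\otimes n}$ is a finite mixture of fixed product laws, with weights polynomial in $\epsilon$. The estimator $T$ is square-integrable under each component, because it is square-integrable under $P_{1/2}^{\otimes n}$. Hence $\mathrm{Var}_{P_\epsilon}[T]$ is a polynomial in $\epsilon\in[0,1]$. Letting $\epsilon\downarrow0$ gives $n\mathrm{Var}_P[T]\ge V^*(P)$. ∎

## Appendix C. Proofs for the TR estimator

**Proof of Theorem 3.4.** Put $z_i=(\bar\Phi_i/L,-1)$ and $\beta_i=(Lc_i,m_i)$ for $i\ge2$. Then $\|z_i\|^2\le2$ and $r_i=G_i+\langle\beta_i,z_i\rangle$. The vector $\beta_{i+1}$ is the projection of $\beta_i-\eta r_iz_i$ onto the closed convex set $\{(Lc,m):\|c\|\le M\}$. By induction, each $\beta_i$ is square-integrable.

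Let $\psi_i=G_i+\langle c_i,\Phi_i\rangle$. Since $c_i$ depends only on earlier records, Lemma 3.1 shows that the $\psi_i-\theta$ are square-integrable martingale differences. This proves (a), and it gives

$$
n\mathrm{Var}[\hat\theta_{\rm TR}]=\frac1n\sum_i\mathbb E[(\psi_i-\theta)^2]=\frac1n\sum_i\mathbb E[V(c_i)]\ge V^*. \tag{11}
$$

Fix $c$ with $\|c\|\le M$. Let $\beta=(Lc,\theta)$, $\tilde r_i=G_i+\langle\beta,z_i\rangle$ and $D_i=\|\beta_i-\beta\|^2$. Projection does not increase the distance to $\beta$, so

$$
D_{i+1}-D_i\le-2\eta r_i(r_i-\tilde r_i)+2\eta^2r_i^2\le\eta\Big(\frac{\tilde r_i^2}{1-2\eta}-r_i^2\Big).
$$

The second step uses $2r\tilde r\le(1-2\eta)r^2+\tilde r^2/(1-2\eta)$.

Let $\tau^2=\mathbb E[\|\Phi\|^2\mathbf 1\{\|\Phi\|>L\}]$, and read $M\tau$ as zero when $\tau=0$. Then $\|\tilde r_i\|_{L^2}\le\sqrt{V(c)}+M\tau$ and $\mathbb E[D_2]=L^2\|c\|^2+V_{\rm MR}$. Summing over $i$,

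$$
\sum_{i=2}^n\mathbb E[r_i^2]\le\frac{n\,(\sqrt{V(c)}+M\tau)^2}{1-2\eta}+\frac{L^2\|c\|^2+V_{\rm MR}}\eta .
$$

We have $\mathbb E[(\psi_1-\theta)^2]=V_{\rm MR}$. For $i\ge2$, the variable $m_i$ depends only on earlier records, and $\theta$ is the conditional mean of $\psi_i$ given those records. Hence

$$
\|\psi_i-\theta\|_{L^2}\le\|\psi_i-m_i\|_{L^2}\le\|r_i\|_{L^2}+M\tau .
$$

Now $1/(1-2\eta)=1+2/\sqrt n$ and $1/(n\eta)\le3/\sqrt n$. The triangle inequality in $\mathbb R^n$ gives

$$
\sqrt{n\mathrm{Var}[\hat\theta_{\rm TR}]}\le\Big[\Big(1+\frac2{\sqrt n}\Big)\big(\sqrt{V(c)}+M\tau\big)^2+\frac{3L^2\|c\|^2+4V_{\rm MR}}{\sqrt n}\Big]^{1/2}+M\tau. \tag{12}
$$

If $\rho\le B$, every $W_j$ lies in $[0,B]$ almost surely. Then $\|\Phi\|^2\le4+kB^2$ and $\tau=0$, which proves (c). Its last assertion is the case $c=0$.

In the unbounded case, the function $x^2\log(1+x)$ is convex on $[0,\infty)$, so Jensen's inequality passes the moment condition in (b) from $\rho$ to each $W_j$. Since $\|\Phi\|\le2+2\sum_{j=0}^kW_j$, we obtain $\mathbb E[\|\Phi\|^2\log(1+\|\Phi\|)]<\infty$. Therefore

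$$
M^2\tau^2\le8\,\mathbb E\big[\|\Phi\|^2\log(1+\|\Phi\|)\,\mathbf 1\{\|\Phi\|>n^{1/8}\}\big]\longrightarrow0 .
$$

Also $L^2/\sqrt n\to0$ and $M\to\infty$. In both cases, (12) thus gives $\limsup_nn\mathrm{Var}[\hat\theta_{\rm TR}]\le V(c)$ for every fixed $c$.

Finally, apply the density property of $\varphi_0$ to the law of $R_0$, and that of $\varphi_j$ to the finite measure $\mathbb E[\Delta_j^2\mathbf 1\{R_j\in\cdot\}]$. Every $\xi_f$ is then an $L^2$ limit of variables $\langle c,\Phi\rangle$, so $\inf_cV(c)=V^*$. Together with (11), this proves (b). ∎

**Proof of Proposition 3.5.** For the lower bound, assume $V^*>0$. Take the direction $U$ at $P_\epsilon$ from Step 4 of Appendix B, and the path $Q_t$ from Lemma B.1. For small $t_0$, the laws with $|t|\le t_0$ lie in $\mathcal U_\epsilon$.

We use the following form of the van Trees inequality [18], obtained with a squared-cosine prior. For a smooth family with Fisher information $I(t)$ and an estimand affine in $t$ with slope $\alpha$, every estimator satisfies

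$$
\sup_{|t|\le t_0}\mathbb E_{Q_t}[(T-\theta(Q_t))^2]\ge\frac{\alpha^2}{n\sup_{|t|\le t_0}I(t)+10/t_0^2}.
$$

Here $\alpha=\mathbb E[UG']$, the function $I$ is continuous, and $I(0)\le\mathbb E[U^2]$. Multiply by $n$, and let $n\to\infty$, then $t_0\to0$, then $N\to\infty$. By (10), the limiting minimax risk on $\mathcal U_\epsilon$ is at least $(1-\epsilon)V^*(P)$.

For the upper bound, let $Q\in\mathcal U_\epsilon$. The quantities $V(c)$, $V_{\rm MR}$ and $\tau^2$ under $Q$ are at most $1+\epsilon$ times their values under $P_\epsilon$. Also, $\rho$ has the same law under $P_\epsilon$ as under $P$. So (12) gives, for every $c$,

$$
\limsup_n\sup_{Q\in\mathcal U_\epsilon}n\mathrm{Var}_Q[\hat\theta_{\rm TR}]\le(1+\epsilon)\,\mathrm{Var}_{P_\epsilon}[G+\langle c,\Phi\rangle].
$$

The right-hand side tends to $V(c)$ as $\epsilon\downarrow0$. Since TR is unbiased, taking the infimum over $c$ completes the proof. ∎

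**Remark C.1.** Some finite-sample excess over MR is unavoidable. Take $k=1$, no context, $\pi^*=\pi^b$ uniform on $\{0,1\}$, and $w_1\equiv1$. Let $P_0$ make $Y$ uniform on $\{0,1\}$ and independent of $A$. By Theorem 3.3 and Proposition 3.6, MR has minimum variance at $P_0$.

Suppose an unbiased $T$ is no worse than MR at $P_0$. The average of the two is unbiased, so the parallelogram law forces $T=\hat\theta_{\rm MR}$ on every binary dataset. At the instance $Y=A$ we then have $n\mathrm{Var}[T]=1/4$, whereas $V^*=0$. Hence, on this model, no sequence of unbiased estimators both attains $V^*$ asymptotically and is never worse than MR.
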